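# One Digit per Layer: The Depth-Width Tradeoff for Sorting with ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a ReLU network with $L$ hidden layers must be in order to sort $d$ numbers. For inputs uniform on the unit cube and a small enough inverse-polynomial error, width $\Omega(d^{1+1/L})$ is necessary, whatever the weights, and width $\tilde O(d^{1+1/(L-3)})$ is sufficient. With a constant number of additional layers, the upper bound holds for every distribution on separated inputs. We also show that linear width and constant depth suffice for listing the top $k$ inputs precisely when $k\le d^{1-\Omega(1)}$. Our construction extends the filter-and-hash method that Dutta, Safran and Valiant introduced for the median. It pursues all ranks simultaneously and spends one layer on each round of filtering. The lower bound counts the permutation matrices that the Jacobian of a single network can approach.

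## 1 Introduction

Sorting is among the most common continuous piecewise linear (CPWL) operations in machine learning. It serves as an activation function [4] and as a pooling layer [21]. It also reduces the approximation of permutation-invariant functions to approximation on ordered inputs [17]. Its complexity tells us what a plain ReLU network must pay to reproduce these operations.

The complexity of a single order statistic is now fairly well understood. Safran, Reichman and Valiant [16] approximated the maximum with linear width and depth $O(\log\log d)$. Safran [14] showed that computing it exactly requires superlinear width at every constant depth. Dutta, Safran and Valiant [6] then showed that this obstacle disappears once an exponentially small error is allowed: linear width and constant depth suffice for any one rank. Their network zeroes out the inputs outside a window around the desired rank, and hashes the survivors into a short vector.

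Much less was known about producing all ranks together. Two hidden layers of width $O(d^2)$ suffice [6], and so do $O(\log d)$ layers of linear width [1]. Beyond two hidden layers, we know of no earlier lower bound of the form $d^{1+\Omega(1)}$ for approximate sorting. Lower bounds for comparison algorithms do not apply, since a dense layer can add and cancel values without using any neurons. The result on the median also warns against extrapolating from exact computation. Can a network of constant depth and nearly linear width sort, and if not, how much width does each layer save?

We answer both questions. Up to an additive constant in the depth and logarithmic factors in the width, a network of width $rd$ needs one layer for each base-$r$ digit of a rank.

Section 2 fixes the model. Section 3 presents the constructions, Section 4 the lower bound, and Section 5 the remaining questions. Complete proofs are in the appendices.

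### Our contributions

- We sort uniform inputs with $\ell+3$ hidden layers and width $\tilde O(d^{1+1/\ell})$, for every $\ell$ (Theorem 3.1).
- We list the $k$ smallest or largest inputs with $\ell+4$ hidden layers and width $O(d)+\tilde O(k^{1+1/\ell})$ (Theorem 3.2).
- We sort separated inputs from an arbitrary distribution with $\ell+O(1)$ hidden layers and width $\tilde O(d^{1+1/\ell})$ (Theorem 3.3).
- We prove that, for fixed $L$, listing $k$ inputs with $L$ hidden layers requires width $\Omega(kd^{1/L})$ (Theorem 4.1). This determines the optimal depth to within four layers for sorting at width $d^{1+\beta}$, and for listing $d^\alpha$ inputs at linear width. It also shows that sorting at linear width takes depth $\Theta(\log d)$ (Corollary 4.2).

### Additional related work

**Lower bounds for ReLU networks.** Sorting inherits the known bounds for the maximum. These are a quadratic bound for approximation with two hidden layers and exponentially bounded weights [16], and the bound $\Omega(d^{1+1/(2^{L-1}-1)})$ for exact computation with $L$ hidden layers [14]. Counting linear regions shows that exact sorting takes $\Omega(d\log d)$ neurons. For every fixed $L\ge4$, our exponent is larger even in the exact setting. Safran [15] recently proved an exponential $L_2$ hierarchy between adjacent depths, using constructed targets and distributions that are not confined to a box of polynomial size. Our separations are polynomial, and concern one standard 1-Lipschitz function on the unit cube.

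**Parallel sorting and routing.** The quantity $d^{1+1/L}$ also governs comparison sorting in $L$ rounds [3, 8] and switching networks of depth $L$ [11]. Chvátal [5] describes sorting networks of depth $O(\log_M d)$ built from $M$-input sorters. Implementing each sorter as in [6] gives ReLU width $d^{1+O(1/L)}$, with a large constant in the exponent. We reduce this constant to its optimal value, one. Besides [6], our constructions draw on selection and sorting by sampling [7, 13], interpolation search [10], and randomized digit-by-digit routing [20].

**Algebraic lower bounds.** Bounding the dimension spanned by products of matrix entries is an idea of Shoup and Smolensky [18]; see also Raz [12]. We apply it to Jacobians. To accommodate approximation error, we use the trace bound on rank [2] and Telgarsky's count of linear pieces along a line [19].

## 2 Preliminaries and notation

**Notations.** Write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{0,z\}$. For $\mathbf x\in\mathbb R^d$, let $\mathcal R_j(\mathbf x)$ be its $j$th smallest entry, and let
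$$\mathrm{sort}_k(\mathbf x)=(\mathcal R_1(\mathbf x),\dots,\mathcal R_k(\mathbf x)),\qquad \mathrm{sort}=\mathrm{sort}_d .$$
Replacing $\mathbf x$ by $\mathbf 1-\mathbf x$ transfers every result to the $k$ largest entries. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log d$.

**Neural networks.** A ReLU network with $L$ hidden layers alternates $L+1$ affine maps with $L$ coordinatewise applications of $[\cdot]_+$. Its depth is $L+1$, and its width is the size of its largest hidden layer. There are no skip connections. A number is carried across a layer by two neurons, since $z=[z]_+-[-z]_+$.

**Approximation error.** For a network $\mathcal N:\mathbb R^d\to\mathbb R^k$, put
$$\mathrm{err}_k(\mathcal N)=\mathbb E_{\mathbf x\sim\mathcal U([0,1]^d)}\|\mathcal N(\mathbf x)-\mathrm{sort}_k(\mathbf x)\|_2^2 .$$
Throughout, $\lambda$ is an integer confidence parameter with $\kappa\log d\le\lambda\le d$, where $\kappa$ is a sufficiently large absolute constant.

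## 3 Neural network approximation for sorting

### 3.1 Sorting with $\ell+3$ hidden layers and width roughly $d^{1+1/\ell}$

**Theorem 3.1.** *For every integer $\ell\ge1$ and every $\epsilon\in(0,1]$, there is a ReLU network $\mathcal N$ with at most $\ell+3$ hidden layers, width $O(d^{1+1/\ell}\lambda^8)$, and weights bounded by $d^{O(1)}/\epsilon$, such that*
$$\mathrm{err}_d(\mathcal N)\le\epsilon+e^{-\lambda/4}.$$

The implied constants do not depend on $\ell$. Taking $\lambda=O(\log d)$ gives any inverse-polynomial error, and taking $\lambda=d^\gamma$ gives exponentially small error. The proof is in Appendix B.

#### 3.1.1 Proof sketch of Theorem 3.1

Arrange the ranks in a tree of degree $r\approx d^{1/\ell}$. A node responsible for $n$ consecutive ranks keeps a *window* of values. The window contains the inputs of those ranks, and about $3n$ inputs in total.

**Filtering and hashing step.** A node stores its inputs in $\tilde O(n)$ slots. Each child zeroes out the slots outside its own window, and adds the rest into a smaller table according to a fixed random map. Filtering takes one layer of width $\tilde O(rd)$ per level of the tree. The additions are absorbed into the following affine map.

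The network of [6] uses several layers to identify a hash function without collisions. Doing so at every level would multiply our depth by a constant. We instead shift the inputs so that the sum of any two lies above every window. The next filter then erases collisions at no cost. We run $\lambda$ independent copies, so that each input survives in at least one.

**Window placement step.** Sample quantiles and population quantiles typically miss their target rank by at least $\sqrt d$, which is too much for small nodes. We therefore count exactly how many inputs lie below each window, and use the count to position later windows. A count takes two layers, because duplicates must be discarded. We let filtering continue meanwhile, and position a window using the count of its *grandparent*. The resulting error is about $r\sqrt{\lambda n}$, which is small compared with $n$ at every level but the last.

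> **Algorithm 1: Pipelined filtering and hashing**
>
> 1. For each level of the tree, and for all its nodes $v$ in parallel:
>    - (a) Position the window of $v$ using the count of an ancestor.
>    - (b) Filter the parent's slots through this window and hash them into the tables of $v$.
>    - (c) Start counting the inputs below the window, and proceed without waiting.
> 2. In each leaf, find the required ranks by comparing all pairs of slots.

There are at most $\ell-1$ filtering layers. We wait one layer before the last of them, and the leaves take three more.

### 3.2 Listing $k$ inputs with width $O(d)+\tilde O(k^{1+1/\ell})$

When only $k$ ranks are wanted, one preliminary round of filtering and hashing discards almost all other inputs.

**Theorem 3.2.** *For every $k\in[d]$, integer $\ell\ge1$ and $\epsilon\in(0,1]$, there is a ReLU network $\mathcal N$ with at most $\ell+4$ hidden layers, width $O(d+k^{1+1/\ell}\lambda^8)$, and weights bounded by $d^{O(1)}/\epsilon$, such that $\mathrm{err}_k(\mathcal N)\le\epsilon+e^{-\lambda/4}$.*

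Appendix B proves this together with Theorem 3.1.

### 3.3 Arbitrary distributions with $\ell+O(1)$ hidden layers

Call $\mathbf x$ *$\eta$-separated* if any two of its entries differ by at least $\eta$.

**Theorem 3.3.** *For every distribution $\mathcal D$ on $[0,1]^d$, integer $\ell\ge1$ and $\eta\in(0,1]$, there is a ReLU network $\mathcal N$ with at most $\ell+87$ hidden layers, width $O(d^{1+1/\ell}\lambda^8)$, and weights bounded by $d^{O(1)}/\eta$, such that*
$$\mathbb P_{\mathbf x\sim\mathcal D}\big[\mathbf x\text{ is }\eta\text{-separated and }\mathcal N(\mathbf x)\ne\mathrm{sort}(\mathbf x)\big]\le e^{-\lambda/4}.$$

Here the windows come from samples, as in [6]. After a random permutation of the inputs, the first few tables of a node hold a random sample of its contents. The node sorts this sample and prepares the windows of its descendants four levels ahead. Appendix C has the details. The constant 87 was chosen for convenience.

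## 4 Lower bounds for sorting

The next theorem places no restriction on the weights, and it applies in particular to exact computation.

**Theorem 4.1.** *Let $\mathcal N:\mathbb R^d\to\mathbb R^k$ be a ReLU network with $L\ge1$ hidden layers and width $w$. If $\mathrm{err}_k(\mathcal N)\le(3d)^{-4L-7}$, then*
$$w\ \ge\ k\left(\frac1e\Big(\frac d8\Big)^{1/L}-1\right).$$

The proof, in Appendix D, has two steps. A shallow network has few linear pieces along a line, so accurate values force accurate derivatives at most points. The Jacobian must therefore come close to half of the $d!/(d-k)!$ matrices that select $k$ coordinates in order. However, each Jacobian entry is linear in the activation pattern of each layer. Products of $k$ entries thus span a space of small dimension, which limits how many such matrices can be approached.

Combining the two sides gives the following.

**Corollary 4.2.** *Let $L^*(k,w)$ be the least number of hidden layers in a ReLU network of width at most $w$ with $\mathrm{err}_k\le\exp(-\log^3d)$. Fix $\alpha,\beta\in(0,1)$ and a sufficiently large constant $A$. For all large $d$:*

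1. $\frac1\beta\le L^*(d,d^{1+\beta})\le\frac1\beta+4$.
2. $\frac1{1-\alpha}\le L^*(\lceil d^\alpha\rceil,Ad)\le\frac1{1-\alpha}+4$.
3. $L^*(d,Ad)=\Theta(\log d)$.

*Moreover, $L^*(k,Ad)\to\infty$ whenever $k=d^{1-o(1)}$.*

In particular, starting from any constant depth, four more layers reduce the width needed for sorting by a polynomial factor.

## 5 Summary and future work

For fixed $L\ge4$ and error $(3d)^{-4L-7}$, the optimal width for sorting lies between $\Omega(d^{1+1/L})$ and $\tilde O(d^{1+1/(L-3)})$. The constant-depth, linear-width phenomenon of [6] extends to the top $d^{1-\Omega(1)}$ ranks and no further.

We have not closed the remaining gap of three layers, and we do not know whether the logarithmic factors are necessary. Our constructions also have an error floor of $e^{-\lambda/4}$. It would be interesting to obtain the same tradeoff for all separated inputs simultaneously. Finally, the accuracy assumed in Theorem 4.1 depends on $L$. We leave open whether a single inverse polynomial suffices at all depths.

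## A Construction and auxiliary lemmas

The three upper bounds share one construction, which we analyze here assuming suitable windows. Appendices B and C supply the windows.

We use two standard tail bounds. They hold for a binomial variable $X$, and by [9, Theorem 4] also for a hypergeometric one:
$$\mathbb P\big[|X-\mathbb EX|>\sqrt{\lambda M}\big]\le2e^{-\lambda/3}\quad\text{if }M\ge\max\{\mathbb EX,\lambda\},\tag{1}$$
$$\mathbb P[X\ge\lambda]\le(7e/\lambda)^\lambda\le e^{-\lambda}\quad\text{if }\mathbb EX\le7.\tag{2}$$

### A.1 Windows and cells

The network operates on positive *items* $z_1,\dots,z_N\le z_{\max}$, where $z_{\max}\ge1$. Each item is a constant or a shifted and scaled input. Let $c(a)=|\{i:z_i<a\}|$, and fix $0<\delta\le1/(2N)$. We also use a nondecreasing *rank function* $C$. For $j\in[d]$, it satisfies $C(a)\ge j$ if and only if the item representing $\mathcal R_j(\mathbf x)$ is below $a$.

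Fix integers $n_0\ge2k$ and $k>n_1>\dots>n_T$, with $n_{t+1}$ dividing $n_t$ for $t\ge1$. We allow $T=0$. Then $n_{t+1}\le n_t/2$ for all $t<T$, and $T+1\le\lambda$.

A *node* $v$ at level $t$ is a range of ranks $(p_v,p_v+n_t]$, where $p_v$ is a multiple of $n_t$ in $[0,k)$. The nodes form a tree under inclusion. Let $o$ be its root, and let $r$ bound the number of children of a node. Each node has a *window* $(a_v,b_v)$, which may depend on the items.

Let $B_t$ be the least member of $\{1,2,4,\dots\}$ that is at least $N/n_t$. Divide $[N]$ into consecutive *level-$t$ blocks* of size $B_t$, the last possibly shorter. There are at most $n_t$ of them, and each lies in one block of level $t+1$. For a node $v$ and a block $g$ of the same level, the *cell* $(v,g)$ consists of the items indexed by $g$ that lie in $(a_v,b_v)$. Every level has at most $n_0$ cells, since $\lceil k/n_t\rceil n_t\le n_0$.

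**Definition A.1.** The items and windows are *admissible* if the following hold.

- **(W1)** For each node $v$ at level $t$, $C(a_v)$ is within $n_t/4$ of $p_v-n_t$, and $C(b_v)$ is within $n_t/4$ of $p_v+2n_t$.
- **(W2)** The items are $2\delta$-separated, and each is at distance at least $\delta$ from every window endpoint.
- **(W3)** Every cell has at most $\lambda$ items.
- **(W4)** $a_o\ge1$, and any two items sum to at least $b_o+1$.

We call $p_v-n_t$ and $p_v+2n_t$ the *targets* of $v$.

**Lemma A.2.** *Let $u$ be a node at level $s$ that satisfies (W1). Let $R$ be a target of a descendant $v$ at level $t>s$. Then*
$$n_t/2\le R-C(a_u)\le11n_s/4,\qquad C(b_u)-R\ge n_t/2 .$$
*If all nodes satisfy (W1), then each window lies inside the window of its parent. It also contains the item representing $\mathcal R_j(\mathbf x)$ for every $j\le k$ in its node's range.*

*Proof.* We have $p_u-n_t\le R\le p_u+n_s+n_t$. By (W1), both differences are at least $3n_s/4-n_t\ge n_t/2$. The first is at most $9n_s/4+n_t\le11n_s/4$.

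If $v$ also satisfies (W1), then $C(a_u)<C(a_v)<C(b_v)<C(b_u)$, and monotonicity of $C$ gives the nesting. Finally, $C(a_v)<j\le C(b_v)$ for every $j$ in the range of $v$. ∎

### A.2 Filtering and hashing

We use a variant of the filtering network of [6]. With $K=\lambda z_{\max}/\delta$, define
$$G(y,\xi)=[K\xi+y]_+-[K\xi]_+,\qquad F_{a,b}(y,\xi)=G(y,\xi-a)-G(y,\xi-b).$$
Computing $F$ takes one layer of four neurons, even if $a$ and $b$ are outputs of earlier layers. It has three properties.

- **(F1)** If $a<b$, $0\le y\le\lambda z_{\max}$, and $\xi$ is at distance at least $\delta$ from $a$ and $b$, then $F_{a,b}(y,\xi)=y\cdot\mathbf 1\{a<\xi<b\}$.
- **(F2)** Always $|F_{a,b}(y,\xi)|\le|y|$, because $G(y,\xi)$ lies between $0$ and $y$.
- **(F3)** If $a<b$, then $F_{a,b}(1,\xi)\ge0$, because $G(1,\cdot)$ is nondecreasing.

Give each cell $\lambda$ tables, one for each *copy* $h\in[\lambda]$. A table has $\Lambda=4(T+1)\lambda$ slots, so a cell has $\sigma=\lambda\Lambda=O(\lambda^3)$ slots.

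The *sources* of the $h$th table of $(v,g)$ are the slots in the $h$th tables of the cells $(u,g')$, where $u$ is the parent of $v$ and $g'\subseteq g$. At the root, the sources are the items indexed by $g$. For each table, assign each source to a uniformly random slot, with all choices independent. The value of a slot is the sum of $F_{a_v,b_v}(y,y)$ over the values $y$ of its assigned sources.

The assignments are hardwired. Hence one hidden layer computes all tables of a level from its windows and the preceding tables.

Call a slot *genuine* if its sum has exactly one nonzero term, and *junk* otherwise. The tables are *complete* if every item of every cell is the value of a genuine slot of that cell.

**Lemma A.3.** *Fix admissible items and windows, independently of the assignments. The genuine slots of a table hold distinct items of its cell. A junk slot has value $0$ or a value in $[b_o+1,\lambda z_{\max}]$. The tables are complete with probability at least $1-Nk(T+1)e^{-\lambda}$.*

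*Proof.* We prove the first two claims by induction on the level. By (W4) and nesting, junk sources lie at distance at least $1$ outside every window. By (F1) and (W2), the sources that pass the filter therefore hold distinct items of the cell, and they pass unchanged. There are at most $\lambda$ of them by (W3). Both claims now follow from (W4).

Fix a node, an item in its window, and a copy. The item lies in every window on the path from the root. Suppose it is the value of a source at some step of this path. It fails to occupy a genuine slot only if one of fewer than $\lambda$ other passing sources is assigned the same slot. Given the earlier assignments, this has probability at most $\lambda/\Lambda$.

The item is thus lost in this copy with probability at most $(T+1)\lambda/\Lambda=1/4$. It is lost in all copies with probability at most $4^{-\lambda}$. A union bound over items and nodes completes the proof. ∎

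### A.3 Counting and selection

**Lemma A.4.** *Assume admissibility and completeness. Consider some cells of a node $u$, with $S$ slots in total, and let $Z$ be the set of their items.*

1. *Given $m$ thresholds $\tau\in(a_u,b_u]$, each at distance at least $\delta$ from all items, two hidden layers of width $O(S\sigma+Sm)$ compute the numbers $|\{z\in Z:z<\tau\}|$.*
2. *Given $m$ numbers $q\in\frac1N\mathbb Z$ with $0<q\le|Z|$, three hidden layers of width $O(S^2+Sm)$ return the $\lceil q\rceil$th smallest element of $Z$ for each $q$. Only the third layer reads the numbers $q$.*

*Proof.* Let $y_1,\dots,y_S$ be the slot values. Define
$$f_i(\tau)=\Big[F_{a_u,\tau}(1,y_i)-\sum_{j}F_{-\delta,\delta}(1,y_i-y_j)\Big]_+,\qquad H(\tau)=\sum_{i=1}^Sf_i(\tau),$$
where $j$ ranges over the slots preceding $i$ in the same cell.

If slot $i$ is junk, the first term is $0$ by (F1) and the subtracted terms are nonnegative by (F3). Hence $f_i(\tau)=0$. If slot $i$ is genuine, (F1) applies to every term. Then $f_i(\tau)$ indicates that $y_i<\tau$ and that $i$ is the first slot holding this item. By completeness, $H(\tau)$ is the required count. The equality tests are shared among the thresholds, which gives the width in part 1.

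For part 2, use two layers to compute $f_i(b_u)$ and $H(y_i+\delta)$ for all $i$. The third layer returns
$$\sum_{i=1}^SF_{-\delta,1-\delta}(y_i,\xi_i),\qquad \xi_i=H(y_i+\delta)-q+(N+1)\big(1-f_i(b_u)\big).$$
If $f_i(b_u)=0$, then $\xi_i\ge1$, because $H$ is nonnegative at every argument. This term vanishes by (F1).

Otherwise $i$ is the first slot holding an item, and $H(y_i+\delta)$ is the rank of that item in $Z$. Since $\xi_i\in\frac1N\mathbb Z$ and $2\delta\le1/N$, the term equals $y_i\mathbf 1\{0\le\xi_i<1\}$. It is nonzero exactly when the rank is $\lceil q\rceil$. ∎

We apply the lemma in two ways. For a child $v$ of $u$, part 1 applied to all cells of $u$ gives $c(a_v)-c(a_u)$. Since $c(a_o)=0$ in both constructions below, this yields every $c(a_v)$. At a leaf $v$, part 2 with $q=j-c(a_v)$ returns the $j$th smallest of all items, provided that it lies in the window. By Lemma A.2, this produces all $k$ outputs.

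Filtering at the root takes $O(N)$ neurons, since the copies share their filters. Filtering and counting for any other level take width $O(n_0\sigma(r+\sigma))$. The leaves together take width $O(n_0n_T\sigma^2)$. In the schedules below, each layer computes or carries data for $O(1)$ levels. Apart from the placement of windows, the width is therefore
$$O\big(N+n_0(r+n_T)\lambda^6\big).\tag{3}$$

We say that a quantity is *ready at time $m$* if it is an affine function of hidden layer $m$. Time $0$ refers to the input.

## B Proof of Theorems 3.1 and 3.2

**Parameters.** Let $r=\max\{2,\lceil k^{1/\ell}\rceil\}$, and let $T\ge0$ be least with $96\lambda r^{T+1}\ge k$. Then $T\le\ell-1$. Put
$$n_0=\max\{2k,96\lambda\},\qquad n_t=96\lambda r^{T+1-t}\quad(1\le t\le T).$$
If $T\ge1$, then $n_1<k\le rn_1$ and $n_0\le2rn_1$. Every node has at most $r$ children. We have $n_0=O(k\lambda)$, and $n_T=O(r\lambda)$ even when $T=0$.

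Take $N=d$, $z_i=3n_0+dx_i$, and $z_{\max}=3n_0+d=O(d)$. Define
$$C(a)=c(a)+[a-3n_0-d]_+-[3n_0-a]_+ .$$
This extends $c$ with slope one outside the range of the items, and it is a rank function.

**Windows.** The root has window $(2n_0,5n_0)$. Thus (W4) holds, $c(a_o)=0$, and $C(a_o)=-n_0$.

Every other node has an *anchor*. At a level $t<T$, it is the ancestor at level $\max\{t-2,0\}$. At level $T$, it is the parent. For $v$ at level $t$ with anchor $u$, set
$$a_v=a_u+(p_v-n_t)-C(a_u),\qquad b_v=a_v+3n_t.\tag{4}$$
These endpoints are integers determined by $\mathbf x$ alone.

**Admissibility.** For integers $a$ and $m\ge0$, consider $C(a+m)-C(a)-m$. It equals the number of items in $[a,a+m)\cap[3n_0,3n_0+d]$ minus the length of that interval. This is a centered binomial variable, whose mean before centering is at most $m$.

There are at most $(d+1)^2$ such intervals. By (1), except with probability $d^{O(1)}e^{-\lambda/3}$,
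$$|C(a+m)-C(a)-m|\le\sqrt{3\lambda n_s}\quad\text{for all levels }s,\text{ all }a,\text{ and all }0\le m\le3n_s.\tag{5}$$

Assuming (5), we prove (W1) by induction. At the root, take $a=a_o$ and $m=3n_0$. The error is at most $\sqrt{3\lambda n_0}\le n_0/4$.

Now let $v$ be at level $t$, with anchor $u$ at level $s$. By (4), the endpoint with target $R$ is $a_u+m$, where $m=R-C(a_u)$. Lemma A.2 gives $0\le m\le3n_s$. By (5), the value of $C$ at this endpoint is within $\sqrt{3\lambda n_s}$ of $R$. It therefore suffices to have $n_t^2\ge48\lambda n_s$, and this holds in both cases:

- For $t<T$, we have $n_s\le2r^2n_t$ and $n_t\ge96\lambda r^2$.
- For $t=T$, we have $n_s\le2rn_t$ and $n_t=96\lambda r$.

For (W3), fix a level-$t$ block and an interval with integer endpoints and length at most $3n_t$. The number of items of the block in the interval is binomial with mean at most $6$, since either $B_t=1$ or $B_t<2d/n_t$. By (2) and a union bound over all blocks and intervals, (W3) fails with probability at most $d^{O(1)}e^{-\lambda}$.

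For (W2), it suffices that the items are $2\delta$-separated and at distance at least $\delta$ from the integers. This fails with probability at most $\binom d2\frac{4\delta}d+2d\delta\le4d\delta$.

Together with Lemma A.3, admissibility and completeness hold except with probability
$$4d\delta+d^{O(1)}e^{-\lambda/3}.\tag{6}$$

**Schedule.** If $k=d$, the root window contains every item and its filter can be omitted. The root tables are thus ready at time $\theta$, where $\theta=0$ for $k=d$ and $\theta=1$ otherwise. The other levels follow this schedule.

| Level | Windows ready | Tables ready | $c(a_v)$ and $C(a_v)$ ready |
|---|---|---|---|
| $1\le t<T$ | $\theta+t-1$ | $\theta+t$ | $\theta+t+1$ |
| $t=T\ge1$ | $\theta+T$ | $\theta+T+1$ | $\theta+T+2$ |

In each row, the parent's tables are ready by the time the windows are. Filtering then takes one layer, and counting takes two in parallel. The two additional ReLUs in $C$ are computed alongside the count.

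The windows themselves cost no layer, because (4) is affine. If the anchor is the root, they are constants. Otherwise the anchor's count is ready at time $\theta+(t-2)+1$ for $t<T$, and at time $\theta+(T-1)+1$ for $t=T$, as the table requires.

Selection at the leaves ends by time $\theta+T+4\le\theta+\ell+3$. The output map applies $z\mapsto(z-3n_0)/d$. By (3), the width is $O(d+kr\lambda^8)$, and $r\le2k^{1/\ell}$.

**Error.** Under admissibility and completeness, induction over the layers shows that the network computes exactly the windows (4), their tables, and their counts. It therefore outputs $\mathrm{sort}_k(\mathbf x)$.

For any $\mathbf x\in[0,1]^d$, (F2) shows that the absolute slot values of one node in one copy sum to at most $\sum_iz_i\le dz_{\max}$. Applying (F2) to the selection layer, every output has magnitude at most $\lambda z_{\max}+3n_0/d=O(d^2)$. The squared error is thus always $O(d^5)$.

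By (6), the expectation of $\mathrm{err}_k$ over the assignments is at most $O(d^6\delta)+d^{O(1)}e^{-\lambda/3}$. Take $\delta$ to be a small constant times $\epsilon/d^6$. Since $\lambda\ge\kappa\log d$, this expectation is at most $\epsilon+e^{-\lambda/4}$, and some fixed choice of assignments does at least as well. All weights and biases are bounded by $Kd^{O(1)}=d^{O(1)}/\epsilon$. ∎

## C Proof of Theorem 3.3

We construct a random network that sorts each fixed $\eta$-separated $\mathbf x$ with probability at least $1-e^{-\lambda/4}$. Averaging over $\mathcal D$ then proves the theorem.

**Parameters.** Let $k=d$, $n_0=2d$, and $N=3n_0$. The items are:

- the $d$ numbers $5+x_i$;
- $n_0$ constants that divide $(4,5)$ into equal parts;
- $2n_0-d$ constants that divide $(6,7)$ into equal parts.

Arrange them in a uniformly random, hardwired order. Put $z_{\max}=7$, $\delta=\frac12\min\{\eta,1/N\}$, and $C(a)=c(a)-n_0$. The root window is $(4,7)$. It satisfies (W1), (W2) and (W4). The desired outputs are the items of ranks $n_0+1,\dots,n_0+d$, minus $5$.

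Let $\rho=\max\{2,\lceil d^{1/(2\ell)}\rceil\}$ and $r=\rho^2\le4d^{1/\ell}$. Let $n_1>\dots>n_T$ be the terms smaller than $d$ in the sequence
$$\rho^2,\ \rho^3,\ \dots,\ \rho^{21},\ r^{11},\ r^{12},\ r^{13},\ \dots$$
Every node has at most $r$ children, and $n_T\le2r$.

Call a level $t\ge1$ *fast* if $n_t\ge r^{11}$, and *slow* otherwise. There are at most $\ell$ fast levels, followed by at most $20$ slow ones. At a fast level $t$, the anchor of a node is its ancestor at level $\max\{t-4,0\}$. At a slow level, it is the parent.

**Windows.** Fix a level $t\ge1$ with anchors at level $s$, and write $Q=n_s/n_t$. The *sample* for level $t$ consists of the first $\lceil1000\lambda Q^2\rceil$ blocks of level $s$, or all of them if there are fewer. Let $\varphi\in\frac1N\mathbb Z$ be the fraction of $[N]$ that it covers. Since $B_s\ge N/n_s$,
$$\varphi=1\qquad\text{or}\qquad\varphi\ge1000\lambda n_s/n_t^2.\tag{7}$$
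For a node with anchor $u$ and target $R$, put $m=R-C(a_u)$. The corresponding endpoint is $\delta$ plus the $\lceil\varphi m\rceil$th smallest sampled item in the window of $u$. These windows do not depend on the slot assignments.

**Admissibility.** Among $j$ items of given consecutive ranks, the number of sampled items is hypergeometric with mean $\varphi j$. If $\varphi<1$, then $3\varphi n_s\ge\lambda$ by (7). Apply (1) and a union bound over the levels and all rank intervals with $j\le3n_s$. Except with probability $d^{O(1)}e^{-\lambda/3}$, each such number is within $\Delta=\sqrt{3\lambda\varphi n_s}$ of its mean.

On this event, we show by induction that the endpoints exist and satisfy (W1). Let $h=\lfloor n_t/4\rfloor$. By Lemma A.2, we have $m-h>0$ and $m+h\le3n_s$, and the window of $u$ has at least $m+h$ items. If $\varphi=1$, the endpoint meets its target exactly.

If $\varphi<1$, then (7) gives $\varphi n_t\ge1000$, $h\ge n_t/5$, and $\Delta\le\varphi n_t/18$. Hence $\varphi h-\Delta\ge1$. Let $X(j)$ count the sampled items among the $j$ smallest items in the window of $u$. Then
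$$X(m-h)\le\varphi m-1<\lceil\varphi m\rceil\le\varphi m+1\le X(m+h).$$
The selected item therefore exists, and its rank in the window lies in $(m-h,m+h]$. This proves (W1).

Condition (W2) holds because the items are $2\delta$-separated and each new endpoint is an item plus $\delta$. By (W1), a level-$t$ window holds at most $7n_t/2$ items, of consecutive ranks. A given block has on average at most $7$ items from any fixed such interval of ranks. By (2) and a union bound, (W3) fails on the above event with probability at most $d^{O(1)}e^{-\lambda}$.

Including Lemma A.3, the total failure probability is at most $d^{O(1)}e^{-\lambda/3}\le e^{-\lambda/4}$.

**Schedule.** We compute the endpoints by applying Lemma A.4(2) to the sampled cells of the anchor, with $q=\varphi m$. Let $\tau_t$ be the time at which the level-$t$ tables are ready, so $\tau_0=1$.

Counting starts together with filtering, so the counts of level $s$ are ready at time $\tau_s+1$. This is before the selection network reads $q$. The windows anchored at level $s$ are thus ready at time $\tau_s+3$, and
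$$\tau_t=\max\{\tau_{t-1},\tau_s+3\}+1 .$$
It follows that $\tau_t=t+4$ at fast levels, and that each slow level adds four layers. With three layers for the leaves, the total is at most $\ell+4+80+3=\ell+87$. As in Appendix B, admissibility and completeness imply that every layer computes its intended values.

**Width.** One anchor computes $O(Q)$ endpoints from $O(\lambda Q^2\sigma)$ slots. This takes width $O(\lambda^8Q^4)$. In both cases $Q^4=O(rn_s)$:

- At a slow level, $Q\le2\rho$ and $n_s\ge r$, so $Q^4\le16rn_s$.
- At a fast level, $Q\le2r^4$ and $n_t\ge r^{11}$, so $Q^4\le8r^{12}Q\le8rn_s$.

There are at most $2d/n_s$ anchors at level $s$, so together they take width $O(dr\lambda^8)$. This also dominates (3). The weights and biases are bounded by $Kd^{O(1)}=d^{O(1)}/\eta$. ∎

## D Lower bound proofs

### D.1 Auxiliary lemmas

**Lemma D.1.** *Let $f:[0,1]\to\mathbb R$ be piecewise linear with at most $P$ pieces, and let $\tau>0$. The set on which $|f'|>\tau$ has measure at most $\big(12P^2\tau^{-2}\int_0^1f^2\big)^{1/3}$.*

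*Proof.* On a piece of length $h$ and slope $a$, the integral of $f^2$ is at least $a^2h^3/12$. The lengths $h_i$ of the pieces with $|a|>\tau$ therefore satisfy $\sum h_i^3\le12\tau^{-2}\int f^2$. Hölder's inequality gives $\sum h_i\le P^{2/3}(\sum h_i^3)^{1/3}$. ∎

Fix matrices $W_1,\dots,W_{L+1}$. For $\mathbf g=(\mathbf g_1,\dots,\mathbf g_L)$, where each $\mathbf g_l$ has at most $w$ coordinates, define
$$J(\mathbf g)=W_{L+1}\,\mathrm{diag}(\mathbf g_L)\,W_L\cdots\mathrm{diag}(\mathbf g_1)\,W_1\in\mathbb R^{k\times d}.$$
Call an injection $\pi:[k]\to[d]$ *reachable* if there is a $\mathbf g^\pi$ such that, for every $i\in[k]$, row $i$ of $J(\mathbf g^\pi)$ is within Euclidean distance $1/2$ of the standard basis vector $\mathbf e_{\pi(i)}$.

**Lemma D.2.** *At most $(4/3)^k\big(e(1+w/k)\big)^{kL}$ injections are reachable.*

*Proof.* Let $\Pi$ be the set of reachable injections. For $\pi\in\Pi$, put
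$$p_\pi(\mathbf g)=\prod_{i=1}^kJ(\mathbf g)_{i,\pi(i)} .$$
Every entry of $J$ is linear in each $\mathbf g_l$. Hence $p_\pi$ is homogeneous of degree $k$ in each $\mathbf g_l$. Such polynomials form a space of dimension at most
$$D=\binom{w+k-1}k^L\le\big(e(1+w/k)\big)^{kL}.$$

Define the $\Pi\times\Pi$ matrix $M_{\pi,\pi'}=p_{\pi'}(\mathbf g^\pi)/p_\pi(\mathbf g^\pi)$. The denominators are nonzero, since each of their factors is at least $1/2$. The matrix has unit diagonal and rank at most $D$.

A vector within distance $1/2$ of a unit vector makes an angle of at most $30^\circ$ with it. Write $J=J(\mathbf g^\pi)$. Enlarging the sum to all maps $[k]\to[d]$ gives
$$\sum_{\pi'\in\Pi}M_{\pi,\pi'}^2\le\prod_{i=1}^k\frac{\sum_jJ_{ij}^2}{J_{i,\pi(i)}^2}\le(4/3)^k .$$
The trace of a square matrix is at most the sum of its singular values. By Cauchy–Schwarz,
$$|\Pi|^2=(\operatorname{tr}M)^2\le\operatorname{rank}(M)\,\|M\|_F^2\le D\,|\Pi|\,(4/3)^k.\qquad∎$$

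### D.2 Proof of Theorem 4.1

The claimed bound is less than $d^2$, so we may assume $w\le d^2$. Write $\epsilon=\mathrm{err}_k(\mathcal N)$ and $f_i=\mathcal N_i-\mathcal R_i$ for $i\in[k]$.

Consider a line parallel to a coordinate axis. Each hidden layer splits an interval on which the earlier layers are affine into at most $w+1$ such intervals. The function $\mathcal R_i$ has at most two breakpoints on the line. Hence $f_i$ has at most
$$P=(w+1)^L+2\le2(3d)^{2L}$$
pieces there.

Apply Lemma D.1 with $\tau=1/(2\sqrt d)$ to the lines in direction $j$, and average over the other coordinates. By concavity of the cube root,
$$\mathbb P\big[|\partial_jf_i(\mathbf x)|>\tau\big]\le(48dP^2\epsilon)^{1/3}\le\Big(\frac{192}{3^7d^6}\Big)^{1/3}<\frac1{2d^2}.$$
With probability at least $1/2$, all $kd$ of these derivatives are therefore at most $\tau$ in absolute value.

For almost every $\mathbf x$, the entries are distinct and the activation pattern of $\mathcal N$ is locally constant. At such a point, the Jacobian of $\mathcal N$ is $J(\mathbf g)$, where the $W_l$ are the weight matrices and $\mathbf g$ is the activation pattern. Also $\nabla\mathcal R_i(\mathbf x)=\mathbf e_{\pi_{\mathbf x}(i)}$, where $\pi_{\mathbf x}(i)$ is the position of the $i$th smallest entry.

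Since $\tau\sqrt d=1/2$, the injection $\pi_{\mathbf x}$ is reachable with probability at least $1/2$. It is uniformly distributed over all injections, whose number is
$$\frac{d!}{(d-k)!}\ge(d!)^{k/d}\ge(d/e)^k .$$
Lemma D.2 now gives
$$\tfrac12(d/e)^k\le(4/3)^k\big(e(1+w/k)\big)^{kL}.$$
Taking $k$th roots yields $\big(e(1+w/k)\big)^L\ge3d/(8e)\ge d/8$, which rearranges to the claim. ∎

### D.3 Proof of Corollary 4.2

For large $d$ and $L\le\log d$, we have $\exp(-\log^3d)\le(3d)^{-4L-7}$. Theorem 4.1 therefore gives
$$L^*(k,w)\ge\min\Big\{\log d,\ \frac{\log(d/8)}{1+\log(1+w/k)}\Big\}.$$
This implies all the stated lower bounds, including the assertion for $k=d^{1-o(1)}$.

For the upper bounds, take $\epsilon=\frac12\exp(-\log^3d)$ and $\lambda=\lceil8\log^3d\rceil$.

For part 1, apply Theorem 3.1 with $\ell=\lfloor1/\beta\rfloor+1$, so that $1/\ell<\beta$.

For part 2, apply Theorem 3.2 with $\ell=\lfloor1/(1-\alpha)\rfloor$. Then $\alpha(1+1/\ell)<1$, so $k^{1+1/\ell}\lambda^8=o(d)$.

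For part 3, the comparator network of [1] sorts with depth $O(\log d)$. Each of its layers is computed exactly by one ReLU layer of width $O(d)$, using $\max\{a,b\}=b+[a-b]_+$ and $\min\{a,b\}=a-[a-b]_+$. ∎
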